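# Necessary and Sufficient Conditions for Generic Identifiability of Underdetermined Sparse Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study when $X=AS$ determines the mixing matrix $A\in\mathbb R^{m\times n}$, where $n>m\ge3$ and each column of $S$ has $m-1$ nonzero entries in unknown positions. We characterize, by two combinatorial conditions, all zero patterns of $S$ for which $A$ is identifiable for almost every pair $(A,S)$. For fixed $m$, the conditions can be tested in polynomial time. The condition of Georgiev, Theis, and Cichocki uses all $\binom n{m-1}$ supports. We prove that the least number of distinct supports in such a pattern is exactly $\lceil m(n-1)/(m-1)\rceil$ when $n\ge3m-2$. Two complementary results cover every $A$ whose $m\times m$ submatrices are nonsingular.**

***Index Terms*—Blind source separation (BSS), identifiability, matroids, sparse component analysis (SCA), underdetermined mixtures.**

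## I. Introduction

In sparse blind source separation, one observes

$$X=AS,\qquad A\in\mathbb R^{m\times n},\quad S\in\mathbb R^{n\times N},\tag{1}$$

and seeks $A$ up to permutation and scaling of its columns. Write $[n]=\{1,\dots,n\}$. Georgiev, Theis, and Cichocki [8, Theorem 1] asserted that this is possible under three conditions:

A1) any $m$ columns of $A$ are linearly independent;

A2) no column of $S$ has more than $m-1$ nonzero entries;

A3) every $(m-1)$-subset of $[n]$ supports at least $m$ columns of $S$, any $m-1$ of which are linearly independent.

Cohen and Gillis [4] showed that the assertion fails for some special data. They proved a corrected version for $n\le m$, leaving the case $n>m$ for further work. The uniqueness theorems in [1] and [11] assume that any $2k$ columns of $A$ are independent, where $k$ is the sparsity. Garfinkle and Hillar [7] need only a few supports, but require independence on the union of any two of them. These theorems do not apply when $k=m-1$ and $n>m\ge3$. Sitharam, Tarifi, and Wang [16] study local uniqueness when the supports are known.

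In this letter, we take $n>m\ge3$ and exactly $m-1$ active sources per sample. For generic data, we replace A3) by conditions that are necessary and sufficient for global uniqueness with unknown supports (Theorem 1). They apply to every zero pattern, including those in which each support occurs only once. We make them testable in polynomial time for fixed $m$ (Theorem 2). We then show that $\lceil m(n-1)/(m-1)\rceil$ distinct supports are necessary, and that they suffice if $n\ge3m-2$ (Theorem 3).

Section III treats every matrix satisfying A1). For arbitrary source values, we find the exact number that must replace $m$ in A3). For almost all source values, one pattern with $O(m^3n^2\log n)$ samples suffices.

Several tools come from rigidity theory. Condition B1) below is an analog of Hendrickson's redundant rigidity [10]. Step 1 of the main proof combines the rigidity matrix and Laplace expansion of [16] with tangent-space arguments like those of [5] and [9]. The recursion (5) resembles Mason's $\alpha$-function [13]. To our knowledge, the description of all competing factorizations by regroupings, the resulting characterization, and the exact number of supports are new.

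## II. Blind Source Separation

Throughout, $n>m\ge3$. A *solution* is any $B\in\mathbb R^{m\times n}$ such that $X=BT$ for some $T$ satisfying A2). Nothing else is assumed about $B$ or $T$. Two solutions are *equivalent* if they differ by permutation and nonzero scaling of columns. The matrix $A$ is *identifiable* if every solution is equivalent to it.

A *pattern* is a list $\mathcal P=(J_1,\dots,J_N)$, $N\geq 1$, of $(m-1)$-subsets of $[n]$, called *supports*. The entries $s_{it}$ with $i\in J_t$ are free, and the other entries of $S$ vanish. Put

$$Z_i=\{t:i\in J_t\},\qquad H_t=\operatorname{span}A_{J_t},$$

and let $\nu_t$ be the normal of $H_t$ given by the generalized cross product of the columns of $A_{J_t}$. A matrix, or a pair $(A,S)$, is *generic* if its free entries are algebraically independent over $\mathbb Q$. Almost every pair is generic. We call $\mathcal P$ *identifying* if $A$ is identifiable for almost every $(A,S)$.

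For $Z\subseteq[N]$, define

$$\rho(Z)=\min\sum_{c}\Big(m-\Big|\bigcap_{t\in C_c}J_t\Big|\Big),\tag{2}$$

where the minimum is over partitions of $Z$ into nonempty blocks $C_c$. By the generic intersection theorem of Brakensiek, Gopi, and Makam [2, Theorem 1.15], $\dim\bigcap_{t\in Z}H_t=m-\rho(Z)$ for generic $A$. Thus $\rho(Z)$ is the rank of $\{\nu_t:t\in Z\}$, and $\rho$ is a matroid rank function. By (2), $Z$ is independent if and only if

$$|Y|+\Big|\bigcap_{t\in Y}J_t\Big|\le m\quad\text{for all nonempty }Y\subseteq Z.\tag{3}$$

A nonempty set is *connected* if it has no partition into two nonempty parts over which $\rho$ is additive. The maximal connected subsets of any set partition it, and $\rho$ is additive over them [14, Ch. 4]. Those of $Z_i$ are called the *pieces* of source $i$. For connected $C$, the minimum in (2) must be attained by a single block, so

$$\#\{i:C\subseteq Z_i\}=m-\rho(C).\tag{4}$$

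A *regrouping* distributes the pieces of all sources, counted with multiplicity, into $n$ groups, each consisting of pairwise disjoint sets. Its *outcome* is the multiset $\{Z_1',\dots,Z_n'\}$ of the unions of the groups. The supports $J_t'=\{j:t\in Z_j'\}$ form a pattern $\mathcal P'$, with rank function $\rho'$. A group is *old* if it consists of all the pieces of one source and no others, and *new* otherwise. The regrouping is *admissible* if $\rho'(Z_j')=m-1$ for every new group.

Let $\mu\ge1$ be the number of different outcomes of admissible regroupings. Our conditions depend only on $\mathcal P$:

B1) for each $t\in[N]$, there are pairwise disjoint independent sets $Y_i\subseteq Z_i\setminus\{t\}$, $i\in[n]$, each of size $m-1$;

B2) $\mu=1$.

Note that B1) implies $\rho(Z_i)=m-1$ for all $i$.

### A. Matrix Identification

*1) General Case—Complete Characterization:*

**Theorem 1** *(Necessary and Sufficient Conditions):* Let $n>m\ge3$, and let $\mathcal P$ be any pattern.

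i) If B1) holds and $(A,S)$ is generic, the solutions form exactly $\mu$ equivalence classes.

ii) If B1) fails, $A$ is not identifiable on a set of pairs $(A,S)$ of positive measure.

Consequently, $\mathcal P$ is identifying if and only if B1) and B2) hold.

*Proof:* Steps 1–3 prove i), and Step 4 proves ii).

*Step 1: Every solution is generic after scaling, and its columns span each $H_t$.*

Let $\Phi(A,S)=AS$, regarded as a function of the free entries. A matrix is orthogonal to the image of $d\Phi$ exactly when its columns have the form $\lambda_t\nu_t$, with

$$\sum_t\lambda_ts_{it}\nu_t=0\quad\text{for all }i.$$

This says that $\lambda^{\mathsf T}R=0$, where row $t$ of $R$ is $(s_{1t}\nu_t^{\mathsf T},\dots,s_{nt}\nu_t^{\mathsf T})$. Hence

$$\operatorname{rank}d\Phi=(m-1)N+\operatorname{rank}R.$$

Block $i$ of every row lies in $a_i^\perp$. Using a basis of this space over $\mathbb Q(A)$, we regard $R$ as having $n(m-1)$ columns. Laplace expansion writes each minor of order $n(m-1)$ as

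$$\sum\pm\prod_{i=1}^n\Big(\det(\nu_t)_{t\in Y_i}\prod_{t\in Y_i}s_{it}\Big),$$

summed over the partitions of its rows into $(m-1)$-sets $Y_i\subseteq Z_i$. Different partitions give different monomials in $S$. Therefore B1) holds exactly when $R$ has rank $n(m-1)$ after deletion of any one row. In that case, for each $t$ there is $\lambda$ with $\lambda^{\mathsf T}R=0$ and $\lambda_t\ne0$.

Let $V$ be the Zariski closure of the image of $\Phi$. It is irreducible, defined over $\mathbb Q$, and of dimension $\Delta=(m-1)(n+N)$. A rational polynomial vanishes at $X$ only if it vanishes on $V$. So $\mathbb Q(X)$ has transcendence degree $\Delta$, and $X$ is a smooth point of $V$ whose tangent space is the image of $d\Phi$.

Now let $X=BT$, and enlarge the supports of $T$ to a pattern $(J_t')$. Scale each nonzero column of $B$ to have an entry equal to one. Then $X$ is a polynomial function of at most $\Delta$ remaining entries of $(B,T)$. There must be exactly $\Delta$ of them, and they must be algebraically independent. Thus $B$ is generic after a further scaling, and satisfies A1).

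The variety $V'$ of the pattern $(J_t')$ is irreducible, is defined over $\mathbb Q$, has dimension at most $\Delta$, and contains $X$. Hence it contains $V$, and so equals $V$. For $j\in J_t'$, adding a multiple of $b_j$ to column $t$ of $X$ stays in $V'$. This direction is therefore tangent to $V$, which gives $\lambda_t\nu_t^{\mathsf T}b_j=0$. Choosing $\lambda_t\ne0$, we obtain $b_j\in H_t$. Thus $H_t=\operatorname{span}B_{J_t'}$.

*Step 2: Every solution is determined by the outcome of an admissible regrouping.*

By A1) for $B$, the set $Z_j'=\{t:j\in J_t'\}$ equals $\{t:b_j\in H_t\}$. Both $A$ and $B$ are generic and give the same hyperplanes, so $\rho'=\rho$.

Let $\alpha(C)$ be the number of sources of $\mathcal P$ having $C$ as a piece. A connected subset of $Z_i$ lies in exactly one piece of $i$. Hence (4) gives

$$\alpha(C)=m-\rho(C)-\sum_{C'\supsetneq C}\alpha(C')\tag{5}$$

for connected $C$, while $\alpha$ vanishes on all other sets. By downward induction, $\rho$ determines $\alpha$. The two patterns therefore have the same multiset of pieces, and $\{Z_j'\}$ is the outcome of a regrouping. Moreover,

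$$\sum_j\rho'(Z_j')=\sum_C\alpha(C)\rho(C)=\sum_i\rho(Z_i)=n(m-1).$$

No term on the left exceeds $m-1$, so all equal $m-1$. The regrouping is admissible, and $b_j$ spans $\bigcap_{t\in Z_j'}H_t$. We have constructed an injection from classes of solutions to outcomes.

*Step 3: Every admissible regrouping gives a solution.*

Call a source *broken* if its pieces do not form a group. The new groups contain exactly the pieces of the broken sources, and there are as many new groups as broken sources.

Form a pattern $\tilde{\mathcal P}$, with rank function $\tilde\rho$, by replacing each broken source with one source per piece, active exactly on that piece. A mixing matrix for $\mathcal P$ or $\mathcal P'$ becomes one for $\tilde{\mathcal P}$, with the same hyperplanes, when suitable columns are repeated. Specialization cannot increase rank, so $\tilde\rho\ge\rho$ and $\tilde\rho\ge\rho'$.

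For a piece $C$, (4) shows that $m-\rho(C)$ sources of $\tilde{\mathcal P}$ are active throughout $C$. Hence $\tilde\rho(C)\le\rho(C)$. Every new group $j$ therefore satisfies

$$m-1=\rho'(Z_j')\le\tilde\rho(Z_j')\le\sum_{C\text{ in group }j}\rho(C).\tag{6}$$

The ranks of the pieces of each broken source sum to $m-1$. Summing (6) over the new groups thus forces equality throughout. Likewise, $\tilde\rho(Z_i)=m-1$ for each broken source $i$.

Take a generic matrix $\tilde A$ for $\tilde{\mathcal P}$, with hyperplanes $\tilde H_t$ and normals $\tilde\nu_t$. Define $B^*$ as follows.

- For an old group, use the corresponding column of $\tilde A$.
- For a new group $j$, use the cross product of the $\tilde\nu_t$, with $t$ ranging over a fixed $\rho'$-basis of $Z_j'$.

Equality in (6) gives $b_j^*\in\tilde H_t$ for all $t\in Z_j'$.

The entries of $B^*$ are integer polynomials in $\tilde A$. If $\tilde A$ is specialized by repeating the columns of a generic matrix $G$ for $\mathcal P'$, then each $b_j^*$ becomes a nonzero multiple of $g_j$. An algebraic relation among the $n(m-1)$ ratios $b^*_{lj}/b^*_{1j}$, $l>1$, would survive this specialization. There is therefore no such relation, and $B^*$ is generic after scaling. It follows that $\operatorname{span}B^*_{J_t'}=\tilde H_t$.

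The same construction, with $\mathcal P$ in place of $\mathcal P'$, gives a generic $A^*$ with $\operatorname{span}A^*_{J_t}=\tilde H_t$. The conditions $b_j^*\in\operatorname{span}A^*_{J_t}$, $t\in Z_j'$, are linear equations over $\mathbb Q(A^*)$. We can thus approximate $B^*$ by a matrix over this field that satisfies both these equations and A1).

Apply the field isomorphism $\mathbb Q(A^*)\to\mathbb Q(A)$ that sends $A^*$ to $A$. The resulting matrix $B$ satisfies A1), and $\operatorname{span}B_{J_t'}=H_t$ for all $t$. It is a solution with the prescribed outcome. This proves i).

*Step 4: B1) is necessary.*

Suppose that B1) fails at $t=N$. Delete this sample, obtaining $S^-$ and $X^-$, and fix a generic pair $(A,S^-)$. By the rank computation in Step 1 and the constant rank theorem, the pairs with product $X^-$ form, near $(A,S^-)$, a manifold of dimension greater than $n$.

A tangent vector to this manifold is determined by its $A$-component, and column scalings account for only $n$ dimensions. So there is a smooth curve $A(\theta)$ of solutions for $X^-$ with $A(0)=A$, along which the direction of some column has nonzero derivative. For $0<\theta<\varepsilon$, with $\varepsilon$ small, $A(\theta)$ satisfies A1) and is not equivalent to $A$.

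For an $(m-1)$-set $K\ne J_N$, let $f_\theta^K$ be the restriction to $H_N$ of the functional $x\mapsto\det(x,A(\theta)_K)$. It is nonzero for $0\le\theta<\varepsilon$, after decreasing $\varepsilon$ if necessary.

Suppose first that $f^K_{\theta_1}$ and $f^K_{\theta_2}$ are independent for some $K$ and some $\theta_1,\theta_2\in(0,\varepsilon)$. The set

$$\{x\in H_N:f^K_{\theta_1}(x)>0>f^K_{\theta_2}(x)\}$$

is nonempty and open in $H_N$. If $x_N$ belongs to it, the intermediate value theorem puts $x_N$ in $\operatorname{span}A(\theta)_K$ for some $\theta\in(0,\varepsilon)$. Then $A(\theta)$ is a solution for $X$.

Otherwise, continuity gives $\ker f_\theta^K=\ker f_0^K$ for all $K\neq J_N$. Thus $a_i\in\operatorname{span}A(\theta)_K$ whenever $i\in J_N\cap K$. Given $i\in J_N$, choose an $m$-set containing $i$ but not all of $J_N$, which is possible since $n>m\ge3$. The hyperplanes of $A(\theta)$ indexed by its $(m-1)$-subsets containing $i$ meet in $\mathbb Ra_i(\theta)$. Hence $a_i(\theta)$ is parallel to $a_i$ for every $i\in J_N$. So $A(\theta)$ is a solution for every $x_N\in H_N$.

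In both cases, identifiability fails for an open set of last samples. The set of nonidentifiable pairs is semialgebraic, hence measurable, and Fubini's theorem gives ii). ■

The proof yields an exhaustive procedure for generic data satisfying B1) and B2), when each support occurs at least $m$ times.

*Algorithm for Identification of the Mixing Matrix:*

1) List the hyperplanes containing at least $m$ samples. These are the $H_t$.
2) Compute $\rho$ from their normals, and recover the pieces from (5).
3) Find an admissible regrouping. Output a nonzero vector of $\bigcap_{t\in Z_j'}H_t$ for each $j$.

The first step is justified by the following fact, which we also use in Section III.

(G) *Generic vectors taken from $d$ hyperplanes of a $d$-dimensional space are independent, unless all these hyperplanes coincide.*

To see this, order the hyperplanes so that the first differs from the last. Choose the first vector outside the last hyperplane. Each subsequent vector can then be chosen outside the span of its predecessors.

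*2) Testing the Conditions:* Call a source *split* if it has more than one piece. Under B1), call it *simple* if it belongs to exactly $m-1$ distinct supports. The pieces of a simple source are its $m-1$ classes of samples with equal support.

**Theorem 2** *(Structure of Condition B2):* Assume B1).

i) If B2) holds, there are at most $m$ simple sources, and at most $m$ distinct supports contain a simple source.

ii) Suppose that every split source is simple, as is always the case for $m=3$. If at most $m$ distinct supports contain a simple source, then B2) holds. In particular, it holds if no source is split.

iii) If B2) holds, fewer than $m^24^m$ sources are split.

Moreover, for fixed $m$, one can decide in polynomial time whether an arbitrary pattern is identifying.

*Proof:* i) Let $\mathcal F_i$ be the set of distinct supports containing $i$. Take two simple sources $i,j$. By (3), $\mathcal F_i\ne\mathcal F_j$. Suppose that $|\mathcal F_i\setminus\mathcal F_j|\ge2$, and pick $J\in\mathcal F_i\setminus\mathcal F_j$.

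Let $\sigma$ transpose $i$ and $j$. The normals of $\mathcal F_i$ and of $\sigma\mathcal F_j$ are two bases of $a_i^\perp$. By symmetric basis exchange [3], there is $L\in\sigma\mathcal F_j$ for which both

$$(\mathcal F_i\setminus\{J\})\cup\{L\}\quad\text{and}\quad(\sigma\mathcal F_j\setminus\{L\})\cup\{J\}$$

are bases. The first has $m-1$ members, so $L\notin\mathcal F_i\cap\mathcal F_j$. As $\sigma$ fixes each member of this intersection, $K=\sigma L$ lies in $\mathcal F_j\setminus\mathcal F_i$.

Exchange the piece of $i$ with support $J$ and the piece of $j$ with support $K$. In $\mathcal P'$, the supports of the two new groups are the first basis above and the image of the second under $\sigma$. The regrouping is thus admissible. The new group $i$ contains a sample outside $Z_i$ and retains a sample outside $Z_j$. The outcome has changed, contrary to B2).

Hence $|\mathcal F_i\cap\mathcal F_j|=m-2$ for all distinct simple $i,j$. By (3), a third simple source $l$ cannot belong to all these $m-2$ supports. So $\mathcal F_l$ consists of $m-3$ of them and the two other members of $\mathcal F_i\cup\mathcal F_j$. The sets $\mathcal F_l$ are therefore distinct $(m-1)$-subsets of one $m$-set, which proves i).

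ii) By equality in (6), the ranks of the pieces in each group of an admissible regrouping sum to $m-1$. A source that is not split therefore remains alone in its group.

Every other group consists of $m-1$ different classes of samples, out of at most $m$. If there are only $m-1$ classes, the outcome is forced. If there are $m$, each group omits one. The multiplicity of a class as a piece determines how many groups omit it, so the outcome is again forced.

For $m=3$, a source that is not simple has at least three pairwise nonparallel normals in a plane, and so has one piece.

iii) We use an exterior algebra argument in the spirit of [12]. For each split source $i$, choose a piece $C_i$ and put $D_i=Z_i\setminus C_i$. Choose bases of $C_i$ and $D_i$, with union $Y_i$.

Say that $i$ *sees* $j\ne i$ if $j\in J_t$ for some $t\in Y_i$. Each source sees at most $(m-1)(m-2)$ others. Greedy coloring therefore gives a coloring of the split sources with at most $2m^2$ colors in which no source sees another of its own color. Let $I$ consist of the sources of one color with one value $r=\rho(C_i)$.

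Adjoin a generic column $z$ to $A$. For $i\in I$ and $t\in Y_i$, replace $a_i$ by $z$ in the definition of $\nu_t$. The resulting normals lie in $z^\perp$. Let $u_i$ and $v_i$ be their exterior products over the bases of $C_i$ and $D_i$, respectively, and put

$$\Gamma_{ij}=u_i\wedge v_j\in\textstyle\bigwedge^{m-1}z^\perp\cong\mathbb R.$$

The matrix $\Gamma$ has nonzero diagonal entries and rank at most $\binom{m-1}r$. The matrix with entries $\Gamma_{ij}\Gamma_{ji}$ thus has rank at most $\binom{m-1}r^2$. If $|I|$ exceeds this number, there are $i\ne j$ with $\Gamma_{ij}\Gamma_{ji}\ne0$.

Neither of $i,j$ sees the other. Hence $\Gamma_{ij}\ne0$ says that the basis samples of $C_i$ and $D_j$ have independent normals when $a_i=a_j=z$. They are then also independent for generic $A$, which implies $C_i\cap D_j=\emptyset$. Similarly, $C_j\cap D_i=\emptyset$.

Exchanging $C_i$ and $C_j$ is therefore a regrouping. It is admissible because $\Gamma_{ij}$ and $\Gamma_{ji}$ are nonzero. Its outcome is different, since $C_i\cup D_j$ is neither $Z_i$ nor $Z_j$. Under B2), the number of split sources is consequently at most

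$$2m^2\sum_{r=1}^{m-2}\binom{m-1}r^2<m^24^m.$$

Finally, fix $m$. Independent sets have at most $m$ elements and are recognized by (3). The pieces are found from fundamental circuits, and B1) is tested by the matroid partition algorithm [6]. If too many sources are split, iii) rejects the pattern. Otherwise, only the pieces of split sources can move, and the number of regroupings to examine is bounded in terms of $m$. ■

*3) Extremal Case—Fewest Hyperplanes:*

**Theorem 3** *(Least Number of Supports):* Let $n>m\ge3$, and let $h(m,n)$ be the least number of distinct supports in an identifying pattern. Then

$$\Big\lceil\frac{m(n-1)}{m-1}\Big\rceil\le h(m,n)\le2n.$$

If $n\ge3m-2$, the lower bound is an equality. In both upper bounds, $m$ samples per support suffice.

*Proof:* In an identifying pattern with $h$ distinct supports, each source belongs to at least $m-1$ of them. By Theorem 2 i), all but at most $m$ sources belong to at least $m$. Counting incidences gives $(m-1)h\ge mn-m$.

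For the constructions, use every support $m$ times. Then B1) holds as soon as all $\rho(Z_i)=m-1$. Indeed, after any one deletion, each support can still give a separate sample to each of its $m-1$ sources, and every source selects a basis from the samples it receives.

Arrange $q\ge m+1$ sources on a cycle, and use all intervals of length $m-1$ as supports. Suppose that a further support $E$ contains $i$ but neither neighbor of $i$. We claim that $Z_i$ is connected and has rank $m-1$.

Let $I\ni i$ have size $a$, where $2\le a\le m-1$. An interval contains $I$ exactly when its complement, an arc of length $\ell=q-m+1\ge2$, fits in a gap of $I$. A gap of length $g\ge\ell$ holds $g-\ell+1$ such arcs, and the gap lengths sum to $q-a$. There are two cases.

- If $I$ is an interval, it lies in $m-a$ of our intervals, and it does not lie in $E$.
- Otherwise, it has at least two gaps and lies in at most $m-a-1$ of our intervals.

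Thus at most $m-a$ of the $m$ supports consisting of $E$ and the intervals through $i$ contain $I$. By (3), any $m-1$ of these supports are independent. Their normals form a circuit spanning $a_i^\perp$, which proves the claim.

Taking $q=n$ and one set $E$ for each $i$ gives at most $2n$ supports and no split source. Theorems 1 and 2 show that this pattern is identifying.

Now let $n\ge3m-2$, and take $q=n-m\ge2(m-1)\geq m+1$. Cut the cycle into $m-1$ arcs whose lengths differ by at most one. Each has length at least two. For $1\le c\le\lceil q/(m-1)\rceil$, let $E_c$ contain the $c$th element of every arc, or its last element if the arc is shorter than $c$. These sets cover the cycle, and none contains two neighbors. With the intervals and the sets $E_c$ as supports, none of the $q$ sources is split.

On the remaining $m$ sources, use all $m$ subsets of size $m-1$. By (3), these sources have rank $m-1$. They are simple, so Theorem 2 ii) gives B2). The number of supports is

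$$q+\Big\lceil\frac q{m-1}\Big\rceil+m=\Big\lceil\frac{m(n-1)}{m-1}\Big\rceil.\qquad■$$

### B. Identification of Sources

For generic $(A,S)$, a sample $x_t$ lies in no hyperplane spanned by columns of $A$ other than $H_t$. Under B1) and B2), the matrix $S$ is therefore also unique up to the corresponding permutation and scaling, and the source recovery algorithm of [8] applies. Appending arbitrary further samples that satisfy A2) preserves identifiability of $A$.

## III. Nongeneric Mixing Matrices

We now assume only A1) for $A$. Put $M=\binom n{m-1}$. Call a nonzero vector *foreign* if it is not parallel to a column of $A$. Each column lies in a fraction $p=(m-1)/n$ of the $M$ hyperplanes spanned by columns of $A$.

A foreign vector $x$ lies in a fraction at most $p'=(m-2)/(n-1)<p$. To see this, list the columns in random order. If $x$ is outside the span of the first $j\le m-2$, then by A1) at most one choice of the next column brings it into the span. So $x$ is outside the span of the first $m-1$ with probability at least

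$$\prod_{j=1}^{m-2}\frac{n-j-1}{n-j}=1-p'.$$

The next theorem shows the cost of allowing arbitrary source values. It extends the pigeonhole argument of [11] and the construction of [4] to our setting.

**Theorem 4** *(Arbitrary Source Values):* Let $n>m\ge3$, and let $A$ satisfy A1). Replace "at least $m$ columns" in A3) by "at least $r$ columns." Then $A$ is identifiable for all $S$ satisfying A2) and this condition if and only if $r>(m-2)M$.

*Proof:* Let $r>(m-2)M$, and let $B$ be a solution. For each $(m-1)$-set $J$, one of the $M$ spaces $\operatorname{span}B_K$ contains $m-1$ independent samples from $\operatorname{span}A_J$, and hence equals it. The map $J\mapsto K$ is injective and thus bijective. So the columns of $B$ are pairwise independent, and each lies in a fraction at least $p$ of the hyperplanes of $A$. None is foreign, and $B$ is equivalent to $A$.

Conversely, take $B=GA$, where the $m\times m$ matrix $G$ is generic over $\mathbb Q(A)$. For fixed $J$, the spaces $\operatorname{span}A_J\cap\operatorname{span}B_K$ are $M$ distinct hyperplanes of $\operatorname{span}A_J$. Choose $m-2$ generic samples in each. By (G), any $m-1$ of these $(m-2)M$ samples are independent. Doing this for all $J$ gives data for which $A$ and $B$ are inequivalent solutions. ■

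Generic source values remove this cost, even when $A$ is not generic.

**Theorem 5** *(One Pattern for All Mixing Matrices):* Let $n>m\ge3$, and draw $N=\lceil36m^3n^2\ln n\rceil$ supports independently and uniformly. With probability at least $1-2n^{-2m^2}$, the resulting pattern has the following property: every $A$ satisfying A1) is identifiable for almost every $S$.

*Proof:* After a change of coordinates, the first $m$ columns of $A$ form the identity. The $M$ determinants $\det(x,A_J)$ are then polynomials of degree at most $m$ in $v=m(n-m+1)$ variables. By the zero-pattern bound of [15], their sets of vanishing indices take at most $\binom{mM+v}v\le n^{mv}$ values.

Put $\delta=p-p'=(n-m+1)/(n(n-1))$. Both $p(1-p)$ and $p'(1-p')$ are at most $(m-1)\delta$. By Bernstein's inequality, a one-sided deviation of $N\delta/3$ for a binomial variable with parameters $(N,p)$ or $(N,p')$ has probability at most $e^{-N\delta/(18m)}\le n^{-2mv}$.

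Take a union bound over the $n$ sources and the vanishing sets of foreign vectors. With probability at least $1-2n^{-mv}\ge1-2n^{-2m^2}$, we obtain

$$|Z_i|-\#\{t:x\in H_t\}\ge N\delta/3>(m-1)^2\tag{7}$$

for all $i$, all $A$ satisfying A1), and all foreign $x$.

Fix $A$, and let the free entries of $S$ be algebraically independent over $\mathbb Q(A)$. Suppose that a solution $B$ misses $k\ge1$ column directions of $A$. It has at most $k$ foreign columns. After scaling, it is defined over a field $F$ of transcendence degree at most $k(m-1)$ over $\mathbb Q(A)$.

If $H_t$ is not spanned by columns of $B$, the free entries of column $t$ of $S$ satisfy a nontrivial linear relation over $F$. These relations involve disjoint sets of entries, so this occurs for at most $k(m-1)$ values of $t$.

For every other $t$, the hyperplane $H_t$ contains at least as many foreign columns of $B$ as there are missing sources in $J_t$. Summing over these $t$ gives

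$$k\max_{x\text{ foreign}}\#\{t:x\in H_t\}\ge k\min_i|Z_i|-k(m-1)^2,$$

which contradicts (7). ■

## IV. Examples

For $m=3$, a pattern is a multigraph on the sources. Condition B1) says that, after deleting any edge, each vertex can be assigned two incident edges leading to different neighbors, with no edge assigned twice. Given B1), Theorem 2 shows that B2) holds exactly when the vertices having only two neighbors are pairwise adjacent.

### A. Identifiable Case

The underdetermined example in [8] has $m=3$ and $n=7$, for which A3) requires 21 supports and 63 samples. For generic data, the disjoint union of $K_3$ and $K_4$, with every edge used three times, is enough. It has nine supports, and Theorem 3 shows that eight never suffice.

Alternatively, a single sample on each edge of $K_7$ is enough. To check B1), assign to vertex $i$ its edges to $i+1$, $i+2$, and $i+3$ modulo 7. At least two remain after any deletion.

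### B. Nonidentifiable Case

Take $m=3$, $n=4$, and a four-cycle with every edge used at least three times. Condition B1) holds, and every column of $A$ is the intersection of two observed hyperplanes. The admissible regroupings correspond to the three four-cycles whose vertices are these four hyperplanes. Generic data therefore have exactly three classes of solutions, however many samples are taken.

## V. Conclusion

For $n>m\ge3$ and exactly $m-1$ active sources per sample, we characterized the zero patterns that identify almost every mixture. We also determined the least number of supports when $n\ge3m-2$. The exact minimum for general $m<n<3m-2$, the complexity of B2) when $m$ is part of the input, and necessary and sufficient conditions for patterns with smaller supports are not settled here.
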